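\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\def\sgn{\mathrm{sgn}}
\def\TV{\mathrm{TV}}
\def\op{\mathrm{op}}
\def\HS{\mathrm{HS}}
\def\mbR{\mathbb R}
\def\cB{\mathcal B}
\def\cG{\mathcal G}
\def\cS{\mathcal S}
\def\cV{\mathcal V}
\def\cW{\mathcal W}
\def\bX{\mathbf X}
\def\Dn{\mathrm D_n}
\def\rT{\mathrm T}

\title{Average-Case Polynomial-Time Posterior Sampling for Scalar-on-Image Regression with the Soft-Thresholded Gaussian Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns the computational cost of Bayesian spatial variable selection. We prove that the soft-thresholded Gaussian process posterior in scalar-on-image regression can be sampled in polynomial time, with expected total variation error $O(n^{-c})$ for $n$ subjects. The expectation is over data generated from the Bayesian model with known hyperparameters. The images are sub-Gaussian with an unknown, well-conditioned, short-range covariance. They are observed on a regular grid of dimension $d\le3$ with polynomially many voxels, at least of order $n^d$. The kernel is stationary and at least as smooth as a Mat\'ern kernel of index $\nu>2d/(d+1)$. A constant fraction of the voxels is active on average, so for $d\ge2$ the true predictors far outnumber the subjects. The result includes Mat\'ern kernels with $2d/(d+1)<\nu<d$, for which we show that every linearization of the model has diverging mean squared error on the likelihood scale. The main tool is a dimension-free inequality for a nonlinear map observed in Gaussian noise. Under a strongly log-concave prior, it shows that annealed Langevin dynamics succeeds on average when the derivative of the map is polynomially small in operator norm, with no convexity assumption on the likelihood.
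\end{abstract}

\section{Introduction}

Scalar-on-image regression relates a response to an image with far more voxels than there are subjects, and asks which regions of the image matter. A Bayesian analysis answers with a posterior distribution over regions. The answer is available only if that distribution can be computed, and three features of the problem make this doubtful: 1) there are exponentially many patterns of active voxels, 2) the active voxels themselves outnumber the subjects, and 3) the effects fade to zero at the edge of a region, so that the status of many voxels remains uncertain.

Goldsmith et al.\ (2014) and Li et al.\ (2015) selected regions with Ising priors. Kang, Reich and Staicu (2018) proposed instead to soft-threshold a latent Gaussian process. They argued for this prior on two grounds, its large support and its computational feasibility. They developed theory for the first and gave numerical evidence for the second. The posterior is in general not log-concave, the likelihood is not differentiable, and the latent process does not enter the likelihood where it lies between the thresholds. Zheng and Duan (2023) proved geometric ergodicity of a Gibbs sampler for such posteriors, and noted that their result does not quantify the rate. We know of no polynomial bound on the running time of any sampler for this regression model.

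Polynomial bounds are known for unstructured variable selection. Yang et al.\ (2016) analyzed a Metropolis chain under sparsity and signal strength conditions. Montanari and Wu (2024) treated sample sizes proportional to the number of predictors. Kumar et al.\ (2025) allowed any signal strength and a sublinear sample size, for data generated from a spike-and-slab model; see also Kumar et al.\ (2026). This line of work needs a sample size at least of the order of the number of active predictors. A second line treats nonlinear regression with Gaussian priors. Nickl and Wang (2024) and Altmeyer (2022) used local log-concavity of a smooth, identifiable model together with a good initial value, and Wang (2026) constructed such initial values for some inverse problems. Bandeira et al.\ (2023) showed that local chains without a good start can take exponential time even when the posterior is unimodal. Neither line covers the soft-thresholded Gaussian process.

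We prove that its posterior can be sampled in polynomial time (Theorem~\ref{thm:main}). As in Kumar et al.\ (2025), the guarantee is for data generated from the Bayesian model. We assume known hyperparameters, sub-Gaussian images with well-conditioned short-range covariance on a fine grid of dimension $d\le3$, and kernel smoothness $\nu>2d/(d+1)$. This includes the Mat\'ern-$3/2$ kernel in the plane, the Mat\'ern-$5/2$ kernel in three dimensions, and the squared exponential kernel. The algorithm is given neither the image covariance nor an initial estimate.

The obvious approach would be to estimate the active regions and then fit a conjugate linear model on them. For Mat\'ern kernels with $\nu<d$, the error of every such linearization diverges (Lemma~\ref{lem:limits}). We therefore retain the nonlinearity. We split the responses into a part that is essentially linear in the latent process and a remainder that carries the effect of thresholding. The remainder need not be negligible, but it is weakly informative in each single direction. Theorem~\ref{thm:anneal} shows, for a general nonlinear observation, that this suffices for annealed Langevin dynamics. Its proof rests on an inequality (Lemma~\ref{lem:key}) that uses a Poincar\'e inequality for the prior and none for the posterior.

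Several ingredients are borrowed. Revealing a Gaussian observation gradually is the stochastic localization of Eldan (2013), and Xun et al.\ (2025) annealed Langevin dynamics along such a path for linear measurements. Huang et al.\ (2025) showed that annealing can succeed with less than a full Poincar\'e inequality. Iterating the Poincar\'e inequality is standard in higher-order concentration (Adamczak and Wolff, 2015), and Li and Liu (2022) used polynomials with centered derivatives for Poincar\'e measures. To our knowledge, Lemma~\ref{lem:key}, its use for sampling, and the splitting of the responses are new.

\section{Model}
\subsection{Scalar-on-image regression}
Let $\cB=[0,1]^d$ with $d\in\{1,2,3\}$. The voxels $\cS=\{s_1,\ldots,s_p\}$ are the centers of the $p=N^d$ cubes of side $1/N$ that tile $\cB$. Subject $i$ has an image $X_i\in\mbR^p$ and a response
\begin{equation}\label{eq:model}
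Y_i=p^{-1/2}\sum_{j=1}^pX_{i,j}\,\beta(s_j)+e_i,\qquad e_i\sim\mathrm N(0,1),\quad i=1,\ldots,n.
\end{equation}
The theory of Kang et al.\ (2018) takes the noise variance and the effects of any scalar covariates as known. We do the same, and subtracting those effects and rescaling gives \eqref{eq:model}. Write $\Dn=\{(X_i,Y_i)\}_{i=1}^n$.

\subsection{Soft-thresholded Gaussian Processes}
Fix $\lambda>0$ and let $g(x)=\sgn(x)\max(|x|-\lambda,0)$. The prior is $\beta(s)=g\{f(s)\}$, where $f$ is a centered stationary Gaussian process with kernel $\kappa$. We call $\sgn\,\beta(s)\in\{-1,0,1\}$ the \emph{label} of $s$. We also write $f$ for the vector of its values on $\cS$, and $K$ for the covariance matrix of that vector. The distribution to be sampled is
\[
\Pi(df\mid\Dn)\propto\exp\Big[-\frac12\sum_{i=1}^n\big\{Y_i-p^{-1/2}X_i^{\rT}g(f)\big\}^2\Big]\,\mathrm N(0,K)(df),
\]
where scalar functions act on vectors coordinatewise.

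\section{Theoretical Properties}
We first show that support recovery and linearization both leave a large error (Lemma~\ref{lem:limits}). We then prove the inequality for weakly informative observations (Lemma~\ref{lem:key}) and deduce a general sampling theorem (Theorem~\ref{thm:anneal}). The main result (Theorem~\ref{thm:main}) follows by reducing model \eqref{eq:model} to that setting, which is done in Section~\ref{s:comp} (Lemmas~\ref{lem:valid}--\ref{lem:deriv}).

\subsection{Notations and Definitions}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. For $u,v\in\mbR^p$, viewed as functions on $\cS$, let
\[
\langle u,v\rangle=p^{-1}u^{\rT}v,\qquad\|v\|^2=\langle v,v\rangle,\qquad\|v\|_K^2=v^{\rT}K^{-1}v .
\]
For a set $A$, the product of $v$ and the indicator of $A$ is $1_Av$. For a group of $t$ subjects, $\bX:\mbR^p\to\mbR^t$ is the map $(\bX v)_i=p^{-1/2}X_i^{\rT}v$. Total variation distance is denoted by $\TV$. Under the joint law $P$, the process $f$ is drawn from its prior, independently of the images and the errors, and the responses follow \eqref{eq:model}.

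Positive constants $C$ and $c$ may change from line to line. They depend only on $d$, $\lambda$, $\kappa$ and the constants in the conditions below, and we assume throughout that $n$ is large. Running time counts exact real arithmetic operations, evaluations of elementary functions and standard normal draws.

\subsection{Conditions for Theoretical Results}
\begin{condition}\label{c:grid}
There are constants $M_0,M_1>0$ such that $M_0n^d\le p\le n^{M_1}$.
\end{condition}
The lower bound is the one used by Kang et al.\ (2018). It gives $N\ge cn$.

\begin{condition}\label{c:kernel}
The kernel $\kappa$ is nonzero and has a spectral density bounded by $C(1+|\omega|^2)^{-\nu-d/2}$ for some $\nu>2d/(d+1)$.
\end{condition}
Only an upper bound is imposed, so smoother kernels qualify. The existence of a spectral density makes $K$ and the covariance of $\{f(s),\nabla f(s)\}$ nonsingular.

\begin{condition}\label{c:design}
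The images are independent and identically distributed with mean zero, and $E\exp(u^{\rT}X_i)\le\exp(C|u|^2)$ for all $u$. Their covariance $\Sigma$ has smallest eigenvalue at least $c$, and
\[
\max_j\sum_{l=1}^p|\Sigma_{jl}|\,(1+N|s_j-s_l|)\le C .
\]
\end{condition}
This strengthens the eigenvalue condition of Kang et al.\ (2018) by adding sub-Gaussian tails and short-range dependence. Their example, a Gaussian image with correlations $\rho_0\exp(-p\|s_j-s_l\|_1)$, satisfies it. The images need not be stationary.

\subsection{Limits of Support Recovery and Linearization}
Given all the labels, the posterior is a Gaussian distribution restricted to a box. Exact sign consistency would therefore make computation easy. It is asserted in Theorem 3 of the arXiv version of Kang et al.\ (2018), but it cannot hold in the form stated there. Agreement of the signs on all of $\cB$ forces $f(s)=\lambda$ at a fixed boundary point $s$ of the true positive region, and this event has prior and posterior probability zero. We do not use that theorem. The next lemma measures the difficulty on the grid.

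\begin{lemma}\label{lem:limits}
Suppose Conditions~\ref{c:grid} and \ref{c:design} hold and $\kappa$ is a Mat\'ern kernel of index $\nu$. Under $P$, every estimator of the labels makes at least $c\,p\,n^{-\nu/(2\nu+d)}$ errors in expectation. Every affine map $a:\mbR^p\to\mbR^p$, which may depend on $\Dn$, satisfies
\[
n\,E\|g(f)-a(f)\|^2\ge c\,n^{(d-\nu)/(2\nu+d)} .
\]
\end{lemma}
Up to constants, the left side is the expected Kullback--Leibler cost of replacing $g$ by $a$ for $n$ new subjects. It diverges when $\nu<d$. The proof is in Appendix 2.

\subsection{Weakly Informative Nonlinear Observations}
In this subsection $\pi$ is a distribution with positive continuous density on $\mbR^m$, the map $F:\mbR^m\to\mbR^{m'}$ is continuously differentiable, and
\begin{equation}\label{eq:channel}
z\sim\pi,\qquad y=F(z)+e,\qquad e\sim\mathrm N(0,I)\text{ independent of }z .
\end{equation}
For numbers $M\ge1$ and $L,\delta\ge0$ we assume
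\begin{equation}\label{eq:weak}
\sup|F|\le M,\qquad\sup\|DF\|_\op\le M,\qquad\pi(\|DF\|_\op>L)\le\delta .
\end{equation}
In our application $M$ is polynomially large, $L$ is polynomially small, and $\delta$ is smaller than any power of $1/M$. Constants $C_r$ depend on $r$ only.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:channel} and \eqref{eq:weak}, and that $\mathrm{var}_\pi(u)\le\int|\nabla u|^2d\pi$ for all $u$. Let $\psi(z,y)$ be weakly differentiable in $z$, with $|\psi|\le1$ and $E(\psi\mid y)=0$. Put $G^2=E|\nabla_z\psi(z,y)|^2$. Then for every integer $r\ge1$,
\[
\big\|E(\psi\mid z)\big\|_{L^2(\pi)}\le C_r\big(G+L^r+M^r\delta^{1/2}\big).
\]
\end{lemma}

\begin{proof}
The left side is at most one. We may therefore assume that $G<\infty$, that $M^r\delta^{1/2}\le1$, and that $L$ is below any fixed constant depending on $r$. Put $\Xi=G+M^r\delta^{1/2}$.

Let $\Psi(z,w)=E\psi(z,w+e)$, and let $\mathcal H_j$ be the $j$th Hermite tensor. Define the symmetric tensors
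\[
\psi_j(z)=\nabla_w^j\Psi(z,w)\big|_{w=F(z)}=E_e\big\{\psi(z,F(z)+e)\,\mathcal H_j(e)\big\},
\]
and put $b_j=\|\psi_j\|_{L^2(\pi)}$. The quantity to be bounded is $b_0$. Bessel's inequality states that $|E\{u(e)\mathcal H_j(e)\}|^2\le j!\,Eu(e)^2$, so $|\psi_j|\le(j!)^{1/2}$ pointwise.

We first bound the fluctuation of $\psi_j$. By the chain rule, $\nabla\psi_j$ is the sum of $E_e(\nabla_z\psi\otimes\mathcal H_j)$ and the contraction of $\psi_{j+1}$ with $DF$ in one index. The first term has $L^2$ norm at most $(j!)^{1/2}G$. The second has pointwise norm at most $|\psi_{j+1}|\,\|DF\|_\op$. Applying the Poincar\'e inequality to each entry gives
\begin{equation}\label{eq:fluct}
\|\psi_j-E\psi_j\|_{L^2(\pi)}\le Lb_{j+1}+C_r\Xi,\qquad0\le j<r .
\end{equation}

We next bound the mean of $\psi_j$. We have $E\psi_0=0$. Let $1\le j<r$ and suppose $E\psi_j\ne0$. Choosing coefficients from the highest degree downwards, we obtain a polynomial $u$ of degree $j$ on $\mbR^{m'}$ such that
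\[
\nabla^ju=E\psi_j/|E\psi_j|,\qquad E\,(\nabla^iu)\{F(z)\}=0\quad(0\le i<j).
\]
Downward induction gives $|\nabla^iu|\le(2M)^{j-i}$ on the ball of radius $M$. Let $q_i=\|(\nabla^iu)\circ F\|_{L^2(\pi)}$. Then $q_j=1$, and the Poincar\'e inequality gives $q_i\le Lq_{i+1}+M(2M)^{j-i-1}\delta^{1/2}$. Hence $q_i\le L+C_rM^r\delta^{1/2}$ for $i<j$.

Let $\tilde u$ be the polynomial satisfying $E\tilde u(w+e)=u(w)$. Since $E(\psi\mid y)=0$, Parseval's identity in the variable $e$ gives
\[
0=E\{\psi(z,y)\tilde u(y)\}=\sum_{i=0}^j\frac1{i!}\,E\big[\psi_i(z)\cdot(\nabla^iu)\{F(z)\}\big].
\]
The term with $i=j$ equals $|E\psi_j|/j!$. Thus $|E\psi_j|\le C_r\sum_{i<j}b_iq_i\le C_rL\sum_{i<j}b_i+C_r\Xi$. Together with \eqref{eq:fluct}, this yields
\begin{equation}\label{eq:rec}
b_j\le Lb_{j+1}+C_rL\sum_{i<j}b_i+C_r\Xi,\qquad0\le j<r .
\end{equation}

We claim that $b_j\le2Lb_{j+1}+C_r\Xi$ for all $j<r$. If this holds for the indices below $j$, and $2L\le1$, then $\sum_{i<j}b_i\le rb_j+C_r\Xi$. For small $L$, the middle term of \eqref{eq:rec} is then at most $b_j/2+C_r\Xi$, which proves the claim for $j$. Iterating gives $b_0\le(2L)^r(r!)^{1/2}+C_r\Xi$.
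\end{proof}

To interpret the lemma, think of $\psi$ as the centered indicator of a set that the posterior dynamics rarely leaves, so that $G$ is small. Such sets are not ruled out. The lemma says that $\psi$ is nearly uncorrelated with every fixed function of $z$. The likelihood of a new observation is such a function, so new data barely change the posterior mass of the set. Annealing needs nothing more.

\begin{definition}\label{def:anneal}
Let $\pi\propto e^{-V}$, let $M\ge2$ be an integer, and put $J=M^3$ and $T=M^8$. Given $y$, draw independent standard normal vectors $e_1',\ldots,e_J'$ with average $\bar e'$, and set
\[
y_j=J^{-1/2}y+e_j'-\bar e',\qquad V_j(z)=V(z)+\frac12\sum_{i\le j}\big|y_i-J^{-1/2}F(z)\big|^2 .
\]
The \emph{annealed Langevin algorithm} starts from $\mathrm N(0,I)$. For $j=0,\ldots,J$ in turn, it runs the Euler scheme for $dZ=-\nabla V_j(Z)\,dt+\surd2\,dB$ for time $T$ with step $M^{-23}$, where $B$ is Brownian motion. It returns the final state.
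\end{definition}

\begin{theorem}\label{thm:anneal}
(Annealed Sampling) Assume \eqref{eq:channel} and \eqref{eq:weak}, with $m,m'\le M$. Suppose that $I\preceq\nabla^2V\preceq MI$, that $|\nabla V(0)|\le M$, and that $DF$ is $M$-Lipschitz in operator norm. The annealed Langevin algorithm uses $O(M^{34})$ gradient evaluations, and for every $r\ge1$ its output $\hat z$ satisfies
\[
E\,\TV\big\{\mathrm{law}(\hat z\mid y),\mathrm{law}(z\mid y)\big\}\le C_r\big(M^{-1}+M^3L^r+M^{r+3}\delta^{1/2}\big).
\]
\end{theorem}

\begin{proof}
Given $z$, the vectors $y_j$ are independent $\mathrm N\{J^{-1/2}F(z),I\}$. Hence $\mu_j\propto e^{-V_j}$ is the posterior given $y_1,\ldots,y_j$, and $\mu_J=\mathrm{law}(z\mid y)$ by sufficiency. Let $\mathcal T_j$ be the transition operator of the $j$th diffusion at time $T$. Markov operators contract total variation, so
\begin{equation}\label{eq:tele}
\TV(\mu_0\mathcal T_1\cdots\mathcal T_J,\mu_J)\le\sum_{j=1}^J\TV(\mu_{j-1}\mathcal T_j,\mu_j).
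\end{equation}

Fix $j$. Let $A$ be the set on which the density of $\mu_j$ exceeds that of $\mu_{j-1}\mathcal T_j$, and put $\psi=\mathcal T_j1_A-\mu_{j-1}(\mathcal T_j1_A)$. This is a function of $(z,y_{<j},y_j)$ with $|\psi|\le1$ and $\mu_{j-1}(\psi)=0$. The $j$th term of \eqref{eq:tele} equals $\mu_j(\psi)$. The diffusion is reversible for $\mu_j$, so the spectral theorem gives $\int|\nabla_z\psi|^2d\mu_j\le1/T$.

Let $\phi$ be the standard normal density on $\mbR^{m'}$, and define
\[
\ell_u(z)=\exp\{J^{-1/2}u^{\rT}F(z)-|F(z)|^2/(2J)\},\qquad\Lambda(u)=\exp(M^{-1/2}|u|+1).
\]
Then $\Lambda(u)^{-1}\le\ell_u\le\Lambda(u)$, and
\[
E\mu_j(\psi)=E\psi(z,y_{<j},y_j)=\int E\big\{\ell_u(z)\psi(z,y_{<j},u)\big\}\phi(u)\,du .
\]
For fixed $u$ we apply Lemma~\ref{lem:key} to $\psi(\cdot,\cdot,u)$ and the observation $y_{<j}$. The mean of this observation consists of $j-1$ copies of $J^{-1/2}F$, so it satisfies \eqref{eq:weak}. When $y_j=u$ we have $d\mu_{j-1}/d\mu_j\le\Lambda(u)^2$, and therefore $G\le\Lambda(u)T^{-1/2}$. Since $m'\le M$, the integral $\int\Lambda^2\phi$ is bounded by an absolute constant. Hence
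\[
E\mu_j(\psi)\le C_r\big(T^{-1/2}+L^r+M^r\delta^{1/2}\big).
\]
Summing over $j$ proves the stated bound for the exact diffusions started from $\pi$.

It remains to treat the start and the discretization; the constants in this paragraph are absolute. Strong convexity gives the Poincar\'e and logarithmic Sobolev inequalities for $\pi$ with constant one (Bakry et al., 2014). The Kullback--Leibler divergence of $\mathrm N(0,I)$ from $\pi$ is thus at most $CM^3$, and stage $j=0$ multiplies it by at most $e^{-2T}$. By the maximal inequality for martingales, $\max_j|J^{-1/2}\sum_{i\le j}y_i|\le2M$ with probability at least $1-1/M$. On this event each $\nabla V_j-\nabla V$ is bounded by $3M^2$ and is $4M^2$-Lipschitz. It\^o's formula and strong convexity then give $E|Z_t|^2\le CM^4$ for all $t$. It follows that $E|Z_t-Z_{t'}|^2\le CM^6|t-t'|$ when $|t-t'|\le1$. By Girsanov's formula, as in Dalalyan (2017), the divergence of the diffusion from the interpolated Euler scheme is at most $CJT\cdot M^4\cdot M^6\cdot M^{-23}=CM^{-2}$. Pinsker's inequality completes the proof.
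\end{proof}

The second derivative of $F$ enters only through the step size, so the posterior in Theorem~\ref{thm:anneal} need not be log-concave. The integer $r$ appears only in the analysis. Any polynomially small $L$ is therefore enough, and the running time does not depend on how small it is.

\subsection{Polynomial-Time Posterior Sampling}
\begin{theorem}\label{thm:main}
(Polynomial-Time Sampling) Suppose $d\le3$ and Conditions~\ref{c:grid}--\ref{c:design} hold. The algorithm of Section~\ref{s:comp} takes $(\Dn,K,\lambda,\nu)$ as input and uses $O\{(np)^{C_*}\}$ operations, where $C_*$ is an absolute constant. Its output $\hat f\in\mbR^p$ satisfies
\[
E_P\,\TV\big\{\mathrm{law}(\hat f\mid\Dn),\ \Pi(\cdot\mid\Dn)\big\}\le Cn^{-c}.
\]
\end{theorem}

Theorem~\ref{thm:main} concerns the joint law of all $p$ latent values, so it covers the coefficient image, the selected regions and every event defined by them. For example, $n$ independent runs estimate all $p$ posterior inclusion probabilities with expected maximum error $O(n^{-c})$. The expected number of active voxels is a fixed positive fraction of $p$, and hence at least of order $n^d$.

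By Markov's inequality, the expected error given the true latent process is at most $n^{-c/2}$, except for a set of true processes of prior probability $O(n^{-c/2})$. The theorem also holds, with a larger constant, when the truth is drawn from the prior conditioned on any fixed event of positive probability. Such an event may be a small supremum-norm neighborhood of a given function in the support of the prior. The proof is in Appendix 2.

\section{Posterior Computation}\label{s:comp}
\subsection{Model Representation}\label{s:repr}
Decreasing $\nu$ if necessary, assume that $\nu<2$ and that $\nu+d/2$ is not an integer. Let $\alpha$ be the midpoint of $2d/(d+1)$ and $\nu$, and let $\theta=\nu-\alpha$. Then $1+\theta\le\alpha<2$. Put $\zeta=c_0\theta$, where $c_0\le1/100$ is a small absolute constant fixed in Appendix 1.

Divide the subjects into $O(\log n)$ consecutive batches. The first has size $t_1=\lceil n^\zeta\rceil$, the sizes double, and the last batch absorbs the remainder, so that $t_k\le t_{k+1}\le6t_k$. Batch $k$ has design map $\bX_k$ and response vector $Y^{(k)}$. Define
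\[
h(t)=1/\lceil t^{1/(2\alpha+d)}\rceil,\qquad h_k=h(t_k),\qquad\varepsilon_k=h_k^{1+\theta/2}.
\]
We use the following relations repeatedly:
\begin{equation}\label{eq:scales}
t_kh_k^{2\alpha+d}\asymp1,\qquad h_k\le n^{-\zeta/7},\qquad\varepsilon_k\ge ct_k^{-1/3},\qquad N\varepsilon_k\ge cn^{2/3}.
\end{equation}
The \emph{cubes} for a group of $t$ subjects are those of side $h(t)$ that partition $\cB$. The \emph{local fit} $\hat\ell_\Delta$ on a cube $\Delta$ is the affine function $\ell$ that minimizes $|Y-\bX(1_\Delta\ell)|$ for that group, with ties resolved by minimum norm.

\begin{definition}\label{def:bracket}
A \emph{bracket} for batch $k$ is a partition of $\cS$ into sets $A_+,A_-,A_0,U_+,U_-$. It is \emph{valid} if $f>\lambda$ on $A_+$, $f<-\lambda$ on $A_-$, $|f|\le\lambda$ on $A_0$, and $|f\mp\lambda|\le\varepsilon_k$ on $U_\pm$.
\end{definition}

Write $A=A_+\cup A_-$ for the voxels declared active and $U=U_+\cup U_-$ for the undecided ones. Let $U^*$ be the set of voxels within distance $\varepsilon_k$ of $U$, and let $A^\circ=A\setminus U^*$. We omit the batch index on these sets. A valid bracket gives the exact representation
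\begin{equation}\label{eq:split}
g(f)=a_k(f)+1_Ug(f),\qquad a_k(f)=1_{A_+}(f-\lambda)+1_{A_-}(f+\lambda).
\end{equation}

The construction starts from a small number of labels. Call a voxel \emph{coarse} if it is the chosen nearest voxel to a point of $\cB\cap t_1^{-1}\mathbb Z^d$. There are at most $Cn^{3\zeta}$ coarse voxels, and every point of $\cB$ is within $C/t_1$ of one. Let $\tau=(\tau_x)$ assign a value in $\{-1,0,1\}$ to each coarse voxel $x$. The following three steps are defined for any $\tau$.

\emph{The first bracket.} For each voxel, inspect $\tau$ on the coarse voxels within distance $t_1^{-1/2}$. If these values all equal $1$, $-1$ or $0$, put the voxel in $A_+$, $A_-$ or $A_0$, respectively. Otherwise put it in $U_+$ if one of the values is $1$, and in $U_-$ if none is.

\emph{Splitting batch $k$.} Let $\cV_k\subset\mbR^p$ consist of the functions that are polynomials of degree at most three on each cube. Let $\cW_k=\{1_{A^\circ}v:v\in\cV_k\}$. Both spaces have dimension at most $20h_k^{-d}=o(t_k)$. Let $H_k$ be the orthogonal projection onto $\bX_k\cW_k$, and let the rows of $O_k$ be an orthonormal basis of the orthogonal complement, chosen by a fixed rule. We split the responses into $H_kY^{(k)}$ and $O_kY^{(k)}$.

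\emph{The next bracket.} For $x\in U_\pm$, let $\Delta$ be a nearest cube whose voxels all belong to $A_\pm\cap A^\circ$, and compute $\hat\ell_\Delta$ from batch $k$. Move $x$ to $A_\pm$ if $\pm\hat\ell_\Delta(x)>\varepsilon_{k+1}/2$, and to $A_0$ if $\pm\hat\ell_\Delta(x)<-\varepsilon_{k+1}/2$. Leave it in place otherwise, or if there is no such cube. The regressors in these fits lie in $\bX_k\cW_k$. Hence the new bracket depends on $Y^{(k)}$ only through $H_kY^{(k)}$.

\subsection{Markov chain Monte Carlo Algorithm}\label{s:mcmc}
The projected responses are absorbed into a conjugate posterior,
\[
\Gamma(df)\propto\exp\Big[-\frac12\sum_k\big|H_k\{Y^{(k)}-\bX_ka_k(f)\}\big|^2\Big]\,\mathrm N(0,K)(df).
\]
This distribution is Gaussian. Its precision matrix has the quadratic form
\begin{equation}\label{eq:gamma}
\|v\|_\Gamma^2=\|v\|_K^2+\sum_k|H_k\bX_k1_Av|^2,
\end{equation}
where each term uses the bracket of its own batch. Write $f=m_\Gamma+B_\Gamma z$, where $m_\Gamma$ is the mean of $\Gamma$ and $B_\Gamma$ is a Cholesky factor of its covariance.

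We treat $\tau$ as an additional, slightly noisy observation. Let $w(j\mid a)$ be the probability that $\sgn\,g(a+\xi/n)=j$, where $\xi$ is standard logistic. If $S$ is the logistic distribution function, then $w(\pm1\mid a)=S\{n(\pm a-\lambda)\}$ and $w(0\mid a)\propto S\{n(\lambda-a)\}S\{n(\lambda+a)\}$. Thus $-\log w(j\mid\cdot)$ is convex, and its first two derivatives are bounded by $n$ and $n^2$. Define
\[
V(z)=\frac12|z|^2-\sum_{x\text{ coarse}}\log w\{\tau_x\mid f(x)\}.
\]

The remaining responses $y=(O_kY^{(k)})_k$ are treated as a nonlinear observation. Let $\tilde g$ be the convolution of $g$ with the uniform density on $[-1/n,1/n]$. Then $|\tilde g-g|\le1/n$ and $0\le\tilde g'\le1$, and $\tilde g'$ is $n$-Lipschitz. Let $\chi:\mbR\to[-2n,2n]$ equal the identity on $[-n,n]$, with $0\le\chi'\le1$ and $\chi'$ $1$-Lipschitz. Define $F=(F_k)_k$ by
\[
F_k(z)=\chi\big[O_k\bX_k\{a_k(f)+1_U\tilde g(f)\}\big].
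\]

The complete algorithm has three steps.
\begin{enumerate}
\item For each coarse voxel $x$, compute from all $n$ subjects the local fit $\hat\ell_\Delta$ on the cube containing $x$. Set $\hat\tau_x=\sgn\,\hat\ell_\Delta(x)$ if $|\hat\ell_\Delta(x)|>h(n)^{1/2}$, and $\hat\tau_x=0$ otherwise.
\item With $\tau=\hat\tau$, construct the brackets and then $\Gamma$, $V$, $F$ and $y$.
\item Run the annealed Langevin algorithm with $M=(np)^3$, and return $\hat f=m_\Gamma+B_\Gamma\hat z$.
\end{enumerate}

For the analysis, extend $P$ by drawing the $\tau_x$ from $w\{\cdot\mid f(x)\}$, independently of each other and of the data given $f$. Run the construction with this $\tau$. Let $Q$ be the law under which $f$, $\tau$ and the images are distributed as under $P$, while the responses are generated batch by batch from
\begin{equation}\label{eq:Q}
H_kY^{(k)}=H_k\bX_ka_k(f)+H_ke^{(k)},\qquad O_kY^{(k)}=F_k+O_ke^{(k)} .
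\end{equation}
Here the $e^{(k)}$ are independent standard normal vectors and $F_k$ is evaluated at $f$. The next three lemmas hold under the assumptions of Theorem~\ref{thm:main}. They use the notion of a \emph{good} bracket, a geometric property of the partition alone that is defined in Appendix 1.

\begin{lemma}\label{lem:valid}
With $P$-probability at least $1-Cn^{-c}$, we have $\hat\tau=\tau$ and all brackets are valid and good.
\end{lemma}

\begin{lemma}\label{lem:PQ}
As laws of $(f,\tau,\Dn)$, $\TV(P,Q)\le Cn^{-c}$.
\end{lemma}

\begin{lemma}\label{lem:deriv}
The $Q$-probability that all brackets are good and $\|DF(z)\|_\op>n^{-c}$ is at most $C\exp(-cn^\zeta)$.
\end{lemma}

Lemma~\ref{lem:deriv} expresses the reason the method works. Under $\Gamma$, the latent process fluctuates on spatial scales much larger than the width of the undecided layer. No single direction of fluctuation can concentrate in that layer.

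\section{Discussions}
Under Conditions~\ref{c:grid}--\ref{c:design}, the computational feasibility that motivated the soft-thresholded Gaussian process holds as an average-case theorem. It holds with many more true predictors than subjects, and with the uncertainty about region boundaries retained. The continuity of the thresholding function is used twice. It makes the coefficient small on the undecided layer in Lemma~\ref{lem:PQ}, and it bounds the derivative in Lemma~\ref{lem:deriv}. Both steps fail for hard thresholding.

The result has several limits. It does not cover every fixed true coefficient, priors on the hyperparameters, binary responses or images with long-range correlation. It concerns the algorithm of Section~\ref{s:comp}, and gives no mixing bound for the Metropolis-within-Gibbs sampler of Kang et al.\ (2018). Our exponents are far too crude to guide an implementation.

The bound $\nu>2d/(d+1)$ is used only in Lemma~\ref{lem:regular}, to exclude critical points of $f$ at the levels $\pm\lambda$. The rest of the argument needs only $\nu>1$. We do not know whether sampling becomes hard for rougher kernels.

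\appendix
\section*{Appendix 1}
Throughout, $R=n^{\zeta^2}$, and $a\lesssim b$ means $a\le CR^{C'}b$ with an absolute exponent $C'$. This notation absorbs logarithmic factors. Only finitely many exponents $C'$ occur. By \eqref{eq:scales} we can therefore fix $c_0$ so small that all the factors $CR^{C'}$ are at most $h_1^{-\theta/4}$ for large $n$. When a batch is fixed, we write $t,h,\varepsilon$ for $t_k,h_k,\varepsilon_k$.

\subsection*{Geometry of the Active Regions}
Call $f$ \emph{regular} if $\|f\|_{C^\alpha(\cB)}\le R$ and the following holds. For each $x\in\cB$ with $\big||f(x)|-\lambda\big|\le1/R$, there is a signed coordinate vector $\mathbf u$ such that
\begin{equation}\label{eq:trans}
x+b\mathbf u\in\cB\quad\text{and}\quad\partial_{\mathbf u}f(x+b\mathbf u)\ge1/R\qquad\text{for all }|b|\le1/R .
\end{equation}
The next result is a quantitative form of Bulinskaya's lemma (Aza\"is and Wschebor, 2009).

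\begin{lemma}\label{lem:regular}
The process $f$ is regular with probability at least $1-CR^{-c}$.
\end{lemma}
\begin{proof}
Put $\varrho=R^{-1/3}$ and $\Theta=\log R$. The spectral measure has finite moments of every order below $2\nu$. By the theorems of Kolmogorov and Fernique, $\|f\|_{C^\alpha}\le\Theta$ except with probability $C\exp(-c\Theta^2)$. We work on this event.

Let $\Phi$ be a closed face of $\cB$ of dimension $j\in\{0,\ldots,d\}$, and let $\nabla_\Phi$ be the gradient along it. Suppose that some $x\in\Phi$ satisfies
\begin{equation}\label{eq:crit}
\big||f(x)|-\lambda\big|\le\varrho^\alpha,\qquad|\nabla_\Phi f(x)|\le\varrho^{\alpha-1}.
\end{equation}
The same bounds, multiplied by $C\Theta$, then hold at all points of $\Phi$ within distance $\varrho$ of $x$. These points have $j$-dimensional volume at least $c\varrho^j$. The vector $(f,\nabla_\Phi f)$ has a bounded density at each point, so the expected volume of all points satisfying the enlarged bounds is at most $C\Theta^{j+1}\varrho^{\alpha+j(\alpha-1)}$. By Markov's inequality, \eqref{eq:crit} occurs on some face with probability at most $C\Theta^{d+1}\varrho^{(d+1)\alpha-2d}\le CR^{-c}$.

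Suppose it does not occur, and let $\big||f(x)|-\lambda\big|\le1/R$. Round to $0$ or $1$ each coordinate of $x$ that is within $1/R$ of that value. This gives a point $\bar x$, on the face $\Phi$ along which the other coordinates vary. We have $\big||f(\bar x)|-\lambda\big|\le C\Theta/R\le\varrho^\alpha$. Hence $\Phi$ is not a vertex, and some signed coordinate vector $\mathbf u$ along $\Phi$ has $\partial_{\mathbf u}f(\bar x)\ge\varrho^{\alpha-1}/2$. The segment in \eqref{eq:trans} lies in $\cB$, and on it $\partial_{\mathbf u}f\ge\varrho^{\alpha-1}/2-C\Theta\varrho^{3(\alpha-1)}\ge1/R$.
\end{proof}

Call a bracket \emph{good} if it has the following two properties.
\begin{enumerate}
\item[(G1)] Every cube $\Delta$ satisfies $\|1_{U^*\cap\Delta}\|^2\le R^3\varepsilon h^{d-1}=R^3h^{d+\theta/2}$.
\item[(G2)] Every voxel of $A_\pm\cup U_\pm$ is within distance $R^3h$ of a cube whose voxels all belong to $A_\pm\cap A^\circ$.
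\end{enumerate}

\begin{lemma}\label{lem:good}
If $f$ is regular, then every valid bracket is good.
\end{lemma}
\begin{proof}
On $U^*$ we have $\big||f|-\lambda\big|\le CR\varepsilon\le1/R$. If $\Delta$ meets $U^*$, then \eqref{eq:trans} and the H\"older bound give $\partial_{\mathbf u}f\ge1/R-CRh^{\alpha-1}\ge1/(2R)$ throughout $\Delta$. Each line of voxels in direction $\mathbf u$ therefore contains at most $CR^2N\varepsilon$ points of $U^*\cap\Delta$. There are at most $C(Nh)^{d-1}$ such lines, which proves (G1).

Let $x\in A_+\cup U_+$, so that $f(x)\ge\lambda-\varepsilon$. Put $x'=x$ if $f(x)>\lambda+1/R$, and $x'=x+R^3h\mathbf u/2$ otherwise. In both cases $f(x')\ge\lambda+R^2h/2-\varepsilon$. On the cube containing $x'$ we then have $f-\lambda\ge R^2h/4>CR\varepsilon$. Its voxels lie outside $U^*$, and by validity they lie in $A_+$. The negative case is symmetric.
\end{proof}

\subsection*{Design and Approximation Bounds}
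We use two consequences of the matrix deviation inequality for independent sub-Gaussian rows (Liaw et al., 2017). Let $\bX$ correspond to $t$ subjects. If $B$ is a fixed linear map from a Euclidean space to $(\mbR^p,\|\cdot\|)$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:R1}
\|\bX B\|_\op^2\le C\big(t\|B\|_\op^2+\|B\|_\HS^2\big).
\end{equation}
If $\cW$ is a fixed subspace of dimension at most $ct$, then with probability at least $1-2e^{-ct}$,
\begin{equation}\label{eq:R2}
|\bX w|^2\ge ct\|w\|^2\qquad\text{for all }w\in\cW .
\end{equation}
Since $Nh\to\infty$, equivalence of norms on polynomials shows that, for any cube $\Delta$ and any polynomial $q$ of degree at most three,
\begin{equation}\label{eq:poly}
|q(x)|\lesssim h^{-d/2}\|1_\Delta q\|\qquad\text{whenever }\mathrm{dist}(x,\Delta)\le2R^3h .
\end{equation}

\begin{lemma}\label{lem:fit}
Fix a regular $f$, a group of $t\ge t_1$ subjects following \eqref{eq:model}, a cube $\Delta$ of side $h=h(t)$, and an affine function $\ell$ with $\sup_\Delta|\ell|\le CR$. With probability at least $1-Cn^{-3}$, all $x$ within distance $2R^3h$ of $\Delta$ satisfy
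\[
|\hat\ell_\Delta(x)-\ell(x)|\lesssim\sup_\Delta|\beta-\ell|+h^\alpha .
\]
\end{lemma}
\begin{proof}
Put $u=\beta-1_\Delta\ell$. Let $w_0,\ldots,w_d$ be an orthonormal basis of the affine functions restricted to $\Delta$, so that $|w_l(s)|\le Ch^{-d/2}$ at each voxel. The normal equations and \eqref{eq:R2} give
\[
\|1_\Delta(\hat\ell_\Delta-\ell)\|\le C\max_l\big|t^{-1}(\bX w_l)^{\rT}(\bX u+e)\big| .
\]
By Bernstein's inequality, with the stated probability each average differs from its mean $\langle w_l,\Sigma u\rangle$ by $\lesssim t^{-1/2}\asymp h^{\alpha+d/2}$. The part of $u$ inside $\Delta$ contributes at most $Ch^{d/2}\sup_\Delta|\beta-\ell|$ to the mean. For $s_j\in\Delta$, Condition~\ref{c:design} gives
\[
\sum_{s_{j'}\notin\Delta}|\Sigma_{jj'}|\le C/\{1+N\,\mathrm{dist}(s_j,\partial\Delta)\},
\]
whose average over $\Delta$ is at most $C(\log N)/(Nh)$. The part of $u$ outside $\Delta$ therefore contributes $\lesssim h^{d/2}/(Nh)$. This is at most $Ch^{\alpha+d/2}$, because $h^{-1-\alpha}\le Ct\le CN$. Now apply \eqref{eq:poly}.
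\end{proof}

For batch $k$, let $\bar v$ be the orthogonal projection of $v$ onto $\cV_k$, and define $\|v\|_k^2=\|v\|_K^2+t\|1_Av\|^2$.

\begin{lemma}\label{lem:trace}
Suppose the bracket is good, and let $\mathcal E=(A\cup U)\setminus A^\circ$. Then for all $v\in\mbR^p$,
\[
t\|v-\bar v\|^2+t\|1_{\mathcal E}v\|^2\lesssim h^{\theta/2}\|v\|_k^2 .
\]
\end{lemma}
\begin{proof}
Extend $v$ to $\mbR^d$ by its interpolant of minimum norm in the reproducing kernel Hilbert space of $\kappa$. That norm equals $\|v\|_K$, and by Condition~\ref{c:kernel} it dominates a constant times the Sobolev norm of order $\nu+d/2$. Let $[v]_\Delta$ denote the Sobolev--Slobodeckij seminorm of that order on $\Delta$. For cubes that overlap at most $b$ times, $\sum_\Delta[v]_\Delta^2\le Cb\|v\|_K^2$.

The fractional Bramble--Hilbert lemma (Dupont and Scott, 1980), the Sobolev embedding and scaling give the following. On any cube $\Delta$ of side $h'$, there is a polynomial $q$ of degree at most three with $\sup_\Delta|v-q|\le C(h')^\nu[v]_\Delta$. Summing over the partition,
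\[
t\|v-\bar v\|^2\le Cth^{2\nu+d}\|v\|_K^2\le Ch^{2\theta}\|v\|_K^2 .
\]

Now let $\Delta$ meet $\mathcal E$. By (G2) there is a cube $\Delta'$ within distance $R^3h$ whose voxels lie in $A$. Let $\Delta^*$ be the cube of side $4R^3h$ concentric with $\Delta$. Approximating $v$ by a polynomial on $\Delta^*$ and applying \eqref{eq:poly} on $\Delta'$, we obtain
\[
\sup_\Delta v^2\lesssim h^{-d}\|1_{\Delta'}v\|^2+h^{2\nu}[v]_{\Delta^*}^2 .
\]
Since $\mathcal E\subset U^*$, (G1) gives $\|1_{\mathcal E\cap\Delta}\|^2\lesssim h^{d+\theta/2}$. Multiply these two bounds and sum over $\Delta$. The families $\{\Delta'\}$ and $\{\Delta^*\}$ overlap $\lesssim1$ times, so
\[
\|1_{\mathcal E}v\|^2\lesssim h^{\theta/2}\big(\|1_Av\|^2+h^{2\nu+d}\|v\|_K^2\big).
\]
Multiplying by $t$ completes the proof.
\end{proof}

\section*{Appendix 2}
\subsection*{Proof of Lemma~\ref{lem:limits}}
\begin{proof}
In this proof $h=n^{-1/(2\nu+d)}$. Fix a voxel $s$ and let $u=h^\nu\varphi\{(\cdot-s)/h\}$, where $\varphi$ is smooth and compactly supported with $\varphi(0)=1$. The Mat\'ern Hilbert space is the Sobolev space of order $\nu+d/2$, so $\|u\|_K\le C$. Also $n\|u\|^2\le C$.

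Let $\rho_\pm$ be the ratio of the joint density at $(f\pm u,\Dn)$ to that at $(f,\Dn)$. With $v_\pm=g(f\pm u)-g(f)$,
\[
\log\rho_\pm=\mp u^{\rT}K^{-1}f-\|u\|_K^2/2+e^{\rT}\bX v_\pm-|\bX v_\pm|^2/2 .
\]
We have $\|v_\pm\|\le\|u\|$. Given $f(s)=x$, the variable $u^{\rT}K^{-1}f$ has mean $xu(s)/\kappa(0)$ and variance at most $\|u\|_K^2$. Thus $E\{|\log\rho_\pm|\mid f(s)=x\}\le C$ for $|x|\le2\lambda$. By Jensen's inequality, $\rho=\min(1,\rho_+,\rho_-)$ has conditional mean at least $c$.

For any nonnegative loss $\mathcal L$, a change of variables gives $E\mathcal L(f,\Dn)=E\{\rho_\pm\mathcal L(f\pm u,\Dn)\}$. Therefore
\[
3E\mathcal L(f,\Dn)\ge E\big[\rho\,\{\mathcal L(f-u,\Dn)+\mathcal L(f,\Dn)+\mathcal L(f+u,\Dn)\}\big].
\]
Restrict the right side to the event $|f(s)-\lambda|\le h^\nu/2$, which has probability at least $ch^\nu$. On this event $f-u$ and $f+u$ have different labels at $s$. Hence any estimator mislabels $s$ with probability at least $ch^\nu$.

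On the same event, $g(f+u)+g(f-u)-2g(f)$ is at least $h^\nu/2$ at $s$, while the second difference of an affine map is zero. If $\mathcal L$ is the square of $g(f)-a(f)$ at $s$, the sum in braces is therefore at least $h^{2\nu}/24$. This gives $E\mathcal L\ge ch^{3\nu}$. Summing over the voxels proves both claims.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:valid}}
\begin{proof}
By Lemma~\ref{lem:regular} we may assume that $f$ is regular. There are at most $Cn^{3\zeta}$ coarse voxels, and $h(n)^{1/2}\le n^{-1/14}$. Outside an event of probability $Cn^{-c}$, every coarse voxel $x$ therefore has $\big||f(x)|-\lambda\big|>2h(n)^{1/2}$, and $\tau_x$ is its true label. Lemma~\ref{lem:fit}, with the constant function $\ell=\beta(x)$, gives $|\hat\ell_\Delta(x)-\beta(x)|\lesssim h(n)$. This error is below $h(n)^{1/2}$, so $\hat\tau=\tau$.

Consider the first bracket. If $x\in U_\pm$, then $f$ takes the value $\pm\lambda$ within distance $t_1^{-1/2}$ of $x$. Hence $|f(x)\mp\lambda|\le CRt_1^{-1/2}\le\varepsilon_1$. Suppose instead that the inspected labels all agree but differ from the label of $x$. Comparison with the nearest coarse voxel gives $\big||f(x)|-\lambda\big|\le CR/t_1$. By \eqref{eq:trans}, the values of $f$ at $x\pm t_1^{-1/2}\mathbf u/2$ lie on opposite sides of the threshold, each by at least $t_1^{-1/2}/(3R)$. The coarse voxels nearest to these two points are inspected and have different labels, a contradiction. The first bracket is thus valid.

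Suppose the bracket for batch $k$ is valid. It is good by Lemma~\ref{lem:good}. For $x\in U_\pm$, the cube $\Delta$ used in the refinement is within distance $R^3h_k$ of $x$, and $\beta=f\mp\lambda$ on its voxels. Let $\ell$ be the first-order Taylor polynomial of $f\mp\lambda$ at the center of $\Delta$. The images and errors of batch $k$ are independent of $f$ and of the bracket. Lemma~\ref{lem:fit}, whose proof uses $\beta$ only at the voxels, and Taylor's theorem give
\[
|\hat\ell_\Delta(x)-\{f(x)\mp\lambda\}|\lesssim h_k^\alpha\le h_k^{1+\theta}.
\]
Since $h_{k+1}\asymp h_k$, this error is at most $\varepsilon_{k+1}/2$, and so the next bracket is valid. There are $O(n)$ cubes in all, and a union bound completes the induction.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:PQ}}
\begin{proof}
Condition on $f$, $\tau$, all images and the earlier responses. Under both laws $Y^{(k)}$ is then normal with identity covariance. Let $\xi_k$ be the difference of the two means. For any $\eta>0$,
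\begin{equation}\label{eq:stop}
\TV(P,Q)\le P\Big(\sum_k|\xi_k|^2>\eta\Big)+\eta^{1/2}.
\end{equation}
To see this, let $Q'$ generate batch $k$ as $Q$ does if $\sum_{j\le k}|\xi_j|^2\le\eta$, and as $P$ does otherwise. The chain rule and Pinsker's inequality give $\TV(P,Q')\le\eta^{1/2}/2$. The laws $Q'$ and $Q$ agree on the event $\{\sum_k|\xi_k|^2\le\eta\}$, and \eqref{eq:stop} follows.

We now work under $P$. We have $E\sum_k|\bX_kg(f)|^2\le Cn$ and $E\sum_k|\bX_k1_U(g-\tilde g)(f)|^2\le C/n$. Outside an event of probability $C/n$, the function $\chi$ therefore acts as the identity whenever the brackets are valid. In that case \eqref{eq:split} gives
\[
|\xi_k|^2\le|H_k\bX_ku|^2+|\bX_k1_U(g-\tilde g)(f)|^2,\qquad u=1_Ug(f).
\]
It remains to bound the first term.

Condition on $f$ and on the bracket for batch $k$, and let $(w_l)$ be an orthonormal basis of $\cW_k$. On the event \eqref{eq:R2},
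\[
|H_k\bX_ku|^2\le Ct^{-1}\sum_l\{(\bX_kw_l)^{\rT}\bX_ku\}^2 .
\]
Each inner product is a sum of $t$ independent terms with mean $\langle w_l,\Sigma u\rangle$ and variance at most $C\|u\|^2$. The conditional mean of the right side is thus at most
\[
Ct\|1_{A^\circ}\Sigma u\|^2+Ch^{-d}\|u\|^2 .
\]
The sets $A^\circ$ and $U$ are at distance at least $\varepsilon$. Schur's test and Condition~\ref{c:design} give $\|1_{A^\circ}\Sigma u\|\le C\|u\|/(N\varepsilon)$, and $t/(N\varepsilon)^2\le C$ by \eqref{eq:scales}.

For a valid bracket, $u$ is bounded by $\varepsilon$ and vanishes outside $\{\big||f|-\lambda\big|\le\varepsilon\}$. Each voxel lies in that set with probability at most $C\varepsilon$. Hence the expectation of $|H_k\bX_ku|^2$, restricted to the event that the bracket is valid and \eqref{eq:R2} holds, is at most
\[
Ch^{-d}\varepsilon^3=Ch^{3-d+3\theta/2}\le Ch^{3\theta/2},
\]
where we used $d\le3$. The sum of these bounds over $k$ is $O(n^{-c})$. Markov's inequality, Lemma~\ref{lem:valid} and \eqref{eq:stop} complete the proof.
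\end{proof}

\subsection*{Proof of Lemma~\ref{lem:deriv}}
\begin{proof}
Under $Q$, the map $\bX_k$ is independent of $f$ and of the bracket for batch $k$. Condition on these, and suppose the bracket is good. Define linear maps from $(\mbR^p,\|\cdot\|_k)$ to $(\mbR^p,\|\cdot\|)$ by
\[
B_0v=1_Av-1_{A^\circ}\bar v=1_{A^\circ}(v-\bar v)+1_{A\setminus A^\circ}v,\qquad B_1v=1_U\tilde g'(f)\,v .
\]
Lemma~\ref{lem:trace} gives $t\|B_i\|_\op^2\lesssim h^{\theta/2}$ for $i=0,1$.

On the subspace $\{\bar v=0\}$, which has codimension at most $20h^{-d}$, we have $\|B_iv\|\le\|v-\bar v\|$. Since $\|\cdot\|_k\ge\|\cdot\|_K$, the squared Hilbert--Schmidt norm of $v\mapsto v-\bar v$ is at most the prior mean of $\|f-\bar f\|^2$, which is at most $Ch^2$. Hence
\[
\|B_i\|_\HS^2\le20h^{-d}\|B_i\|_\op^2+Ch^2\lesssim h^{\theta/2}.
\]
With conditional probability at least $1-Ce^{-ct}$, inequality \eqref{eq:R2} holds on $\cW_k$ and, by \eqref{eq:R1},
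\begin{equation}\label{eq:XB}
|\bX_kB_iv|^2\lesssim h^{\theta/2}\|v\|_k^2\qquad\text{for all }v\text{ and }i=0,1 .
\end{equation}

On this event we compare $\|\cdot\|_k$ with $\|\cdot\|_\Gamma$. Put $w=1_{A^\circ}\bar v\in\cW_k$. Then $1_Av=w+B_0v$ and $\bX_kw=H_k\bX_k1_Av-H_k\bX_kB_0v$. Therefore
\[
t\|1_Av\|^2\le C|\bX_kw|^2+2t\|B_0v\|^2\le C|H_k\bX_k1_Av|^2+\tfrac12\|v\|_k^2 .
\]
By \eqref{eq:gamma}, it follows that $\|v\|_k\le C\|v\|_\Gamma$.

Finally, $O_k\bX_kw=0$. Before $\chi$ is applied, the derivative of $F_k$ with respect to $f$ in the direction $v$ is therefore
\[
O_k\bX_k\{1_Av+1_U\tilde g'(f)v\}=O_k\bX_k(B_0v+B_1v).
\]
By \eqref{eq:XB} its squared norm is $\lesssim h_k^{\theta/2}\|v\|_\Gamma^2$, and $\chi$ does not increase it. A unit direction in $z$ corresponds to $\|v\|_\Gamma=1$. Summing over the batches gives $\|DF(z)\|_\op^2\le\sum_kh_k^{\theta/4}\le n^{-c}$. The exceptional probabilities sum to at most $C\exp(-cn^\zeta)$.
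\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\cG$ be the $\sigma$-field generated by $\tau$, the images and the vectors $H_kY^{(k)}$. The brackets, the matrices $H_k$ and $O_k$, and the functions $V$ and $F$ are $\cG$-measurable. Knowing $\cG$ and $y$ is equivalent to knowing $(\tau,\Dn)$.

In \eqref{eq:Q}, the noises $H_ke^{(k)}$ and $O_ke^{(k)}$ are conditionally independent, and the second never enters a later bracket. Moreover, $H_k$ and $a_k$ are functions of $\tau$, the images and the earlier projected responses. The likelihood of $f$ given $\cG$ is therefore the product of the factors $w\{\tau_x\mid f(x)\}$ and the Gaussian factors that define $\Gamma$. Under $Q$ and given $\cG$, it follows that $z$ has density proportional to $e^{-V}$, and that $y=F(z)+e$ with independent standard normal noise. This is model \eqref{eq:channel}.

Let $\Omega_0\in\cG$ be the event that all brackets are good and $p^{-1}\sum_i|X_i|^2\le n^2$. By Lemmas~\ref{lem:valid} and \ref{lem:PQ} and Markov's inequality, $Q(\Omega_0)\ge1-Cn^{-c}$. We have $\|B_\Gamma\|_\op^2\le\|K\|_\op\le Cp$ in the Euclidean operator norm. On $\Omega_0$, the quantities $|F|$, $\|DF\|_\op$, $\|\nabla^2V\|_\op$, $|\nabla V(0)|$ and the Lipschitz constant of $DF$ are then all at most $Cn^2p\le M$. Also $\nabla^2V\succeq I$.

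Theorem~\ref{thm:anneal} thus applies conditionally on $\cG$, with $L=n^{-c}$ from Lemma~\ref{lem:deriv} and $\delta=Q\{\|DF(z)\|_\op>L\mid\cG\}$. That lemma gives $E_Q(1_{\Omega_0}\delta^{1/2})\le C\exp(-cn^\zeta)$. By Condition~\ref{c:grid}, $M$ is polynomial in $n$, so we can fix $r$ with $M^3L^r\le1/n$. Let $\tilde f$ be the output of Steps 2 and 3 run with $\tau$. We conclude that, under $Q$, the laws of $(\tilde f,\tau,\Dn)$ and $(f,\tau,\Dn)$ are within $Cn^{-c}$ in total variation.

Passing from $Q$ to $P$ changes each of these two laws by at most $\TV(P,Q)$. Running the algorithm with $\hat\tau$ in place of $\tau$ changes the first by at most $P(\hat\tau\ne\tau)$. By Lemmas~\ref{lem:valid} and \ref{lem:PQ}, the laws of $(\hat f,\Dn)$ and $(f,\Dn)$ under $P$ are therefore within $Cn^{-c}$. They have the same marginal for $\Dn$, so their distance equals the expectation in the theorem.

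Steps 1 and 2 consist of distance comparisons and linear algebra on matrices of order at most $n+p$. Step 3 makes $O(M^{34})$ gradient evaluations, each involving a bounded number of such matrix operations. The total cost is $O\{(np)^{C_*}\}$ with $C_*$ absolute.
\end{proof}

\end{document}
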